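\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\partitle}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{The Optimal Privacy-Utility-Scalability Tradeoff\\ of Convex Fine-tuning with Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pruning lowers the noise in differentially private (DP) fine-tuning by training only the parameters inside a mask. It helps only when the mask supports a good model, and finding such a mask costs both privacy and computation.

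We determine this cost for convex losses with bounded partial derivatives. The learner has $n$ records and $Q$ passes over them, and must compete with the best update of $k$ out of $d$ parameters. For nonsmooth losses and inverse-polynomial $\delta$, the optimal $(\epsilon,\delta)$-DP excess risk is
\[
\min\Big\{1,\ \frac{\min\{\sqrt d,\ \sqrt{d\,Q^{-1/k}}+k\}}{n\epsilon}\Big\},
\]
up to logarithmic factors in the risk and a $\mathrm{poly}(n,d)$ factor in $Q$. It is attained by a zeroth-order method that tries uniformly random masks of pruning rate about $Q^{-1/k}$. No algorithm does better, even if it sees exact gradients and returns a dense model. We also obtain the optimal risk for smooth losses and for all smaller $\delta$, including pure DP.

In particular, privacy can raise the oracle complexity of a convex problem from polylogarithmic to $d^{\Omega(k)}$, at sample sizes where the problem is still privately solvable. The lower bounds are unconditional.
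\end{abstract}

\section{Introduction}
Fine-tuning adapts a pretrained model to a dataset that is often sensitive. Differential privacy \cite{dmns} protects that dataset, at a cost in accuracy that grows with the number $d$ of trainable parameters. For large models, computation is a third constraint. Liu et al.\ \cite{liu} call the resulting problem the privacy-utility-scalability tradeoff.

Their approach has two parts. They replace backpropagation by noisy loss differences, and they train only a fraction $r$ of the parameters, called the pruning rate. The mask is computed without querying the private data, and it is either fixed or updated in stages. Their analysis replaces $d$ by $rd$, but does not account for finding a mask that supports a good model. They leave open how to choose $r$ and whether better pruning strategies exist.

To study these questions, suppose that some unknown set of $k$ parameters suffices for the task. Without privacy there is no need to find this set: mirror descent matches the best sparse update using a number of gradient passes logarithmic in $d$ \cite{bt}. With privacy there are two known options for nonsmooth losses. Training all parameters is fast but needs about $\sqrt d$ records \cite{afkt}. Privately selecting among all $\binom dk$ supports, as in \cite{kst}, needs only about $k\log d$ records but is slow. One would expect gradients to guide the search and give the best of both. We prove that, in the worst case, they do no better than random guessing.

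\partitle{Our contributions}
First, we give a zeroth-order algorithm that connects the two options. It draws random masks of rate $r$, selects one privately, and fine-tunes on it with scalar noise. It makes roughly $r^{-k}$ passes and has risk roughly $(\sqrt{rd}+k)/(n\epsilon)$.

Second, we prove that this whole curve is optimal, which is our main result. Privacy forces an accurate model to concentrate its weight on few coordinates, because a diffuse model would reveal its training records. We then hide a sparse minimizer in a convex loss so that it changes almost no gradient. A nonprivate learner can return a diffuse solution, while a private learner has to search.

Third, we determine when incremental, data-dependent pruning helps. For smooth losses, private Frank--Wolfe \cite{ttz} adds at most one coordinate per stage. We show that the best of the three strategies in Table \ref{tab} is always optimal, up to the same factors.

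\begin{table}[h]
\centering
\caption{Three strategies for $H$-smooth objectives, with $\Phi(m)=\min\{m,\sqrt{m\log(1/\delta)}\}$.}\label{tab}
\begin{tabular}{lll}
\toprule
Strategy & Passes, up to $\mathrm{poly}(n,d)$ & Excess risk, up to logarithms\\
\midrule
No pruning & $1$ & $\Phi(d)/(n\epsilon)$\\
Static random pruning & $Q$ & $(\Phi(dQ^{-1/k})+k)/(n\epsilon)$\\
Incremental pruning & $1$ & $\inf_T\{H/T+\Phi(T)/(n\epsilon)\}$\\
\bottomrule
\end{tabular}
\end{table}

The main consequences are the following.
\begin{itemize}
\item Theorem \ref{thm:main} gives the minimax risk jointly in $n,d,k,\epsilon,\delta,H$ and $Q$, and forward passes suffice to attain it.
\item Corollary \ref{cor} gives the leading constant in the exponent of the oracle complexity: in its range, risk $\alpha$ takes $(d/(\alpha n\epsilon)^2)^{(1+o(1))k}$ passes.
\item For example, let $k\approx\log^2d$, $n\approx d^{1/4}$, $\epsilon=1$ and $\alpha=\log^{-6}d$. A nonprivate learner needs $\mathrm{polylog}(d)$ passes, and a private one needs $d^{(1/2+o(1))k}$.
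\end{itemize}

\section{Background and Related Work}
\subsection{DP Zeroth-Order Fine-Tuning}
Malladi et al.\ \cite{mezo} fine-tune language models with forward passes alone. Private versions add noise to scalar loss differences \cite{dpzero,tang,liu}. Liu et al.\ \cite{liu} combine this with static, dynamic and incremental masks, and Zhang and Xie \cite{zx} choose a mask for DP-SGD from a private warm-up phase. These works analyze particular algorithms. Our lower bounds apply to every private algorithm.

\subsection{Private Optimization with Sparsity}
Over the $\ell_1$ ball, the privacy cost is about $\sqrt d/(n\epsilon)$ for nonsmooth losses \cite{afkt}, and about $(n\epsilon)^{-2/3}$ for smooth losses in high dimension \cite{ttz,afkt}. The first and third rows of Table \ref{tab} are essentially due to these works. Their lower bounds use the whole ball as the benchmark and do not involve computation. Kifer et al.\ \cite{kst} select a support by the exponential mechanism and then train on it. Our random masks combine this with the subset guessing of information-set decoding \cite{prange}. Efficient private sparse regression is possible under assumptions on the design \cite{cwz,gc}. We make no such assumptions.

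\subsection{Computational Lower Bounds for Privacy}
The closest work is by Menart and Nikolov \cite{mn}, who prove oracle lower bounds for private convex optimization. Their bounds are polynomial, and the nonsmooth one requires each oracle reply to be private. Ours are exponential in $k$ and require only the final model to be private. Other separations rest on cryptographic assumptions \cite{bz} or a planted clique conjecture \cite{gh}, or concern arbitrary black-box functions of the dataset \cite{lrss}.

Our proofs use fingerprinting \cite{buv,dssuv}, padding \cite{bst}, and replication of records to capture $\log(1/\delta)$ \cite{su}. Hiding a random set from an oracle is a standard method for submodular lower bounds \cite{sf}. The convex body that does the hiding here is a zonoid trimmed region in the sense of \cite{km}, in a slightly modified form. Theorem \ref{thm:stat} is in the spirit of lower bounds for private selection \cite{sel}.

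\section{Preliminary}
\subsection{Sparse Fine-Tuning}
The vector $\theta\in\mathbb R^d$ is the update to the pretrained parameters. We identify a record with its loss, so a dataset is $\mathcal D=(f_1,\dots,f_n)$, and $F=\frac1n\sum_if_i$. Let $\B$ be the unit $\ell_1$ ball, and let $\B_M$ consist of its vectors supported in a mask $M\subseteq[d]$. We write $\theta_A$ for $\theta$ with the entries outside $A$ set to zero, and $\|\theta\|_{(m)}=\max_{|A|=m}\|\theta_A\|_1$. Logarithms are natural, and $c,C>0$ are absolute constants that may change between lines.

\begin{definition}[Excess risk]
The excess risk of a random $\hat\theta\in\B$ is $\E F(\hat\theta)-F_k^*$, where $F_k^*=\min_{|M|=k}\min_{\theta\in\B_M}F(\theta)$. The output $\hat\theta$ need not be sparse.
\end{definition}

\begin{assumption}\label{as1}
Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $|f_i(\theta)-f_i(\theta')|\le\|\theta-\theta'\|_1$.
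\end{assumption}

\begin{assumption}\label{as2}
The average loss is $H$-smooth for a given $H\in[1,\infty]$, that is, $\|\nabla F(\theta)-\nabla F(\theta')\|_\infty\le H\|\theta-\theta'\|_1$. For $H=\infty$ nothing is assumed.
\end{assumption}

\subsection{Differential Privacy}
\begin{definition}[\cite{dmns}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for every event $O$ and all datasets that differ in one record.
\end{definition}

\begin{assumption}\label{as3}
Throughout, $1\le k\le d$, $1/n\le\epsilon\le1$ and $0\le\delta\le(800n\log(ed))^{-2}$.
\end{assumption}

Put $\Lambda=\log(1/\delta)\in[2,\infty]$ and $\Phi(x)=\min\{x,\sqrt{x\Lambda}\}$ for $x>0$. The function $\Phi$ is increasing, and $\Phi(ax)\le a\Phi(x)$ for $a\ge1$. Besides basic composition, we use the following standard facts.

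\begin{lemma}\label{lem:dp}
\begin{enumerate}
\item[(a)] If $\mathcal A$ is $(\epsilon,\delta)$-DP and $\mathcal D,\mathcal D'$ differ in $g$ records, then $\Pr[\mathcal A(\mathcal D)\in O]\le e^{g\epsilon}(\Pr[\mathcal A(\mathcal D')\in O]+g\delta)$.
\item[(b)] \cite{bs} Adding $N(0,\sigma^2)$ to a scalar of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zero-concentrated DP (zCDP). An $(\epsilon_0,0)$-DP step is $\epsilon_0^2/2$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for all $\delta'\in(0,1)$.
\item[(c)] \cite{mt} Draw $l\in[R]$ with probability proportional to $e^{-\kappa v_l}$. Then $\E v_l\le\min_jv_j+(\log R)/\kappa$. Changing every score by at most $\Delta$ changes every probability by a factor of at most $e^{2\kappa\Delta}$.
\item[(d)] Suppose a mechanism with $R$ possible outputs is $(\epsilon/4,\epsilon/(4nR))$-DP. Replacing its output by a uniform one with probability $1/n$ makes it $(\epsilon/2,0)$-DP.
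\end{enumerate}
\end{lemma}
Part (d) is folklore. After the replacement every output has probability at least $1/(nR)$, so probability ratios are at most $e^{\epsilon/4}+\epsilon/4\le e^{\epsilon/2}$.

\subsection{Oracle Model}
A \emph{pass} at $\theta\in\mathbb R^d$ returns the exact value and a subgradient of every $f_i$ at $\theta$. A \emph{forward pass} returns only the values. Computation between passes is unrestricted. Our hard instances are differentiable, so the choice of subgradient plays no role.

\begin{definition}[Minimax risk]
Consider the algorithms that make at most $Q$ passes and are $(\epsilon,\delta)$-DP on all datasets satisfying Assumption \ref{as1}. Then $\cR(Q)$ is the infimum, over these algorithms, of the worst excess risk on datasets that also satisfy Assumption \ref{as2}.
\end{definition}

\section{Methodology}
Section \ref{sec:fixed} gives a zeroth-order optimizer for a fixed mask. Section \ref{sec:static} combines it with random masks, and Section \ref{sec:inc} treats incremental masks. Utility proofs are in the Appendix.

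\subsection{Zeroth-Order Fine-Tuning on a Fixed Mask}\label{sec:fixed}
Algorithm \ref{alg1} is entropic mirror descent \cite{bt} driven by finite differences. Each per-record difference quotient lies in $[-1,1]$. Hence no clipping is needed, and $g_{t,j}$ has sensitivity $2/n$.

\begin{algorithm}[h]
\caption{$\mathrm{ZO}(M,\sigma)$}\label{alg1}
$m=|M|$, $T=\lceil2n^2\log(2m)\rceil$, $\beta=\frac1{nm}$, $\eta=\sqrt{\frac{2\log(2m)}{(1+\sigma^2)T}}$, $G=0$\;
\For{$t=1$ to $T$}{
$\theta_t=\sum_vp_t(v)v$, where $p_t(v)\propto e^{-\eta\ip Gv}$ on $\{\pm e_j:j\in M\}$\;
\For{$j\in M$}{
Draw $\zeta$ uniformly from $[-1,1]^{M\setminus\{j\}}$, with all other entries zero\;
$g_{t,j}=\big(F(\theta_t+\beta\zeta+\beta e_j)-F(\theta_t+\beta\zeta-\beta e_j)\big)/(2\beta)$\;
$G_j\gets G_j+g_{t,j}+N(0,\sigma^2)$\;}}
\textbf{return} $\frac1T\sum_t\theta_t$
\end{algorithm}

\begin{lemma}\label{lem:zo}
Algorithm \ref{alg1} makes $2mT$ forward passes, and its output satisfies $\E F(\hat\theta)-\min_{\B_M}F\le(2+\sigma)/n$.
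\end{lemma}

\subsection{Static Random Pruning}\label{sec:static}
For $k\le m\le d$, a uniform mask of size $m$ contains a given $k$-set with probability $1/\chi_m$, where
\[
\chi_m=\binom dk\Big/\binom mk\le(ed/m)^k .
\]
Algorithm \ref{alg2} draws slightly more than $\chi_m$ masks. The candidates are data-free. Half of the privacy budget pays for choosing among them, and half pays for training.

\begin{algorithm}[h]
\caption{Static random pruning with rate $m/d$}\label{alg2}
Draw $R=\lceil\chi_m\log(en)\rceil$ independent uniform masks $M_1,\dots,M_R$ of size $m$\;
For each $l$, run $\mathrm{ZO}(M_l,0)$ independently $K=\lceil\log_2(12nR^2/\epsilon)\rceil$ times, and let $v_l$ be the least value of $F(\theta)-F(0)$ among the outputs\;
Draw $l$ with probability $\propto e^{-n\epsilon v_l/48}$, and with probability $1/n$ replace it by a uniform index\;
$\theta\gets\mathrm{ZO}(M_l,\sigma)$, where $\sigma^2=\frac{200mT\log(1/\delta_1)}{n^2\epsilon^2}$, $\delta_1=\max\big\{\delta,\frac{\epsilon}{4n(3nm)^m}\big\}$ and $T$ is as in Algorithm \ref{alg1}\;
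Round the entries of $\theta$ toward zero, onto the grid $\B_{M_l}\cap\frac1{nm}\mathbb Z^d$\;
\textbf{return} a uniform grid point with probability $1/n$, and $\theta$ otherwise
\end{algorithm}

\begin{theorem}[Privacy of static random pruning]\label{thm:priv}
Algorithm \ref{alg2} is $(\epsilon,\delta)$-DP.
\end{theorem}
\begin{proof}
Fix the masks. The number $v_l^*=\min_{\B_{M_l}}F-F(0)$ has sensitivity $2/n$, and always $v_l\ge v_l^*$. Call the scores \emph{accurate} if $v_l\le v_l^*+4/n$ for all $l$. By Lemma \ref{lem:zo} and Markov's inequality, this fails with probability at most $R2^{-K}\le\epsilon/(12nR)$.

Accurate scores for neighboring datasets differ by at most $6/n$. By Lemma \ref{lem:dp}(c), their selection probabilities are within a factor $e^{\epsilon/4}$. The first draw in line 3 is therefore $(\epsilon/4,(1+e^{\epsilon/4})R2^{-K})$-DP, and line 3 is $(\epsilon/2,0)$-DP by Lemma \ref{lem:dp}(d).

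Given $l$, line 4 is $\rho$-zCDP with $\rho=2mT/(n\sigma)^2=\epsilon^2/(100\log(1/\delta_1))$, so it is $(\epsilon/4,\delta_1)$-DP. If $\delta_1=\delta$, lines 5 and 6 are post-processing. Otherwise Lemma \ref{lem:dp}(d) applies, since the grid has at most $(3nm)^m$ points. In both cases lines 4--6 are $(\epsilon/2,\delta)$-DP. Composition finishes the proof.
\end{proof}

\begin{theorem}[Utility of static random pruning]\label{thm:static}
Algorithm \ref{alg2} makes at most $\chi_m(2nd)^C$ forward passes, and its excess risk is at most
\[
C\,\frac{\Phi(m)\log(2nd)+\log\chi_m}{n\epsilon}.
\]
\end{theorem}

\subsection{Incremental Pruning}\label{sec:inc}
For $H<\infty$ we use the private Frank--Wolfe method of \cite{ttz}, with finite differences. Start at $\theta_0=0$, and let $\beta=1/(nH)$. At stage $t=0,\dots,T-1$:
\begin{enumerate}
\item compute $g_j=(F(\theta_t+\beta e_j)-F(\theta_t-\beta e_j))/(2\beta)$ for all $j\in[d]$;
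\item draw $v_t\in\{\pm e_j\}_{j\in[d]}$ with probability proportional to $\exp(-n\epsilon\ip g{v_t}/(12\Phi(T)))$;
\item set $\theta_{t+1}=(1-\eta_t)\theta_t+\eta_tv_t$, where $\eta_t=2/(t+2)$.
\end{enumerate}

\begin{lemma}\label{lem:fw}
This method is $(\epsilon,\delta)$-DP and makes $2dT$ forward passes. The excess risk of $\theta_T$ is at most $8H/T+C\Phi(T)\log(2d)/(n\epsilon)$.
\end{lemma}

\section{Optimality}
We now show that these methods cannot be improved. All proofs are in the Appendix. For $m\ge1$, write
\[
\Psi(m)=\min\{1,\ \Phi(m)/(n\epsilon),\ H/m\}.
\]

\subsection{Privacy Forces Concentration}
On suitable data, a private model can gain on the linear part of the loss only through its $m$ largest entries.

\begin{lemma}\label{lem:fp}
Let $\frac1{4\log(ed)}\le\tau\le\frac14$ and $n\ge3$. Let $m\le d$ be an integer with $m_0:=(\tau/200)^2m\ge1$. There are a number $t$ with $\frac1{12}\min\{1,\Phi(m_0)/(n\epsilon)\}\le t\le1$ and random vectors $x_1,\dots,x_n\in[-1,1]^d$ with average $t\mu$, such that:
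\begin{enumerate}
\item[(a)] the entries of $\mu$ are i.i.d.\ in $[-1,1]$, and take each of the values $1$ and $-1$ with probability at least $1/3$;
\item[(b)] every $(\epsilon,\delta)$-DP map from $([-1,1]^d)^n$ to $\B$ has an output $\hat\theta$ with $\E\ip\mu{\hat\theta}\le\E\|\hat\theta\|_{(m)}+\tau/8$.
\end{enumerate}
\end{lemma}

\subsection{Lower Bounds}
We next add a convex penalty under which a concentrated model is poor unless it uses a hidden mask. In Theorem \ref{thm:query} the mask is hidden from the oracle. In Theorem \ref{thm:stat} the algorithm can find it, but cannot reveal it privately.

\begin{theorem}[Limited passes]\label{thm:query}
Let $\frac1{4\log(ed)}\le\tau\le\frac14$ and $m\in[d]$. If
\begin{equation}\label{eq:hyp}
(Q+1)\,8^k\,(m/d)^{(1-2\tau)k}\le\tau^2/32,
\end{equation}
then $\cR(Q)\ge c\,\tau^3\Psi(m)$. The bound holds already for datasets on which $F$ has a $k$-sparse minimizer over all of $\B$.
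\end{theorem}

\begin{theorem}[Unlimited passes]\label{thm:stat}
For every $m\in[d]$, we have $\cR(\infty)\ge c\min\{\Psi(m),\,k/(n\epsilon)\}$.
\end{theorem}

\subsection{The Tradeoff}
\begin{theorem}[Main theorem]\label{thm:main}
Let $W=\inf_{T\in\mathbb N}\{H/T+\Phi(T)/(n\epsilon)\}$ and
\[
\cE(Q)=\min\Big\{1,\ \frac{\Phi(d)}{n\epsilon},\ \frac{\Phi(dQ^{-1/k})+k}{n\epsilon},\ W\Big\}.
\]
With $Q_0=(2nd)^C$, every $Q\ge1$ satisfies
\[
\cR(Q)\ge\frac{c\,\cE(Q)}{\log^5(ed)}\qquad\text{and}\qquad\cR(Q_0Q)\le C\log(2nd)\,\cE(Q).
\]
The upper bound uses only forward passes. If $k\ge\log(2nd)$, then $\cR(Q)$ equals $\cE(Q)$ up to these logarithmic factors for all $Q\ge Q_0$.
\end{theorem}

\begin{corollary}[Exact exponent]\label{cor}
Let $H=\infty$ and $d\to\infty$, with $k\to\infty$, $k=d^{o(1)}$ and $n\le d^{O(1)}$. Let $\alpha\le\log^{-6}d$ and $\alpha n\epsilon=d^{\omega+o(1)}$ for a constant $\omega>0$. The number of passes needed for excess risk $\alpha$ is
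\[
d^{(1-2\omega+o(1))k}\ \text{ if }\delta=n^{-3}\text{ and }\omega<\tfrac12,\qquad d^{(1-\omega+o(1))k}\ \text{ if }\delta=0\text{ and }\omega<1.
\]
\end{corollary}

Without privacy, $O(\alpha^{-2}\log d)$ passes suffice \cite{bt}.

\begin{remark}[Choice of pruning rate]
In the first case of Corollary \ref{cor}, the optimal pruning rate is $(\alpha n\epsilon)^2/d$, up to $d^{o(1)}$. A larger rate adds too much noise, and a smaller one makes the search longer.
\end{remark}

\begin{remark}[Euclidean Lipschitz losses]
Take $H=\infty$, $\tau=1/4$ and $m=\lfloor d/256\rfloor\ge1$ in Theorem \ref{thm:query}. Then $1\le Q\le2^{k-10}$ implies $\cR(Q)\ge c\min\{1,\Phi(d)/(n\epsilon)\}$, with no logarithmic loss. If $\max\{k,256\}\le n\epsilon\le d$, we may apply this on $\lfloor n\epsilon\rfloor$ coordinates and divide the losses by $\sqrt{n\epsilon}$, which makes them $1$-Lipschitz in $\ell_2$. Under pure DP the risk is then at least $c/\sqrt{n\epsilon}$, while unlimited passes give $\tilde O(k/(n\epsilon))$. For inverse-polynomial $\delta$, such losses admit an efficient bound that is logarithmic in $d$ \cite{ttz}. In that case the $\ell_1$ geometry of Assumption \ref{as1} is essential.
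\end{remark}

\section{Conclusion}
We have determined how privacy, accuracy and the number of passes trade off in sparse convex fine-tuning. For nonsmooth losses, searching over data-free random masks is optimal at every budget, and forward passes are enough. Smoothness adds exactly one useful strategy, which is to grow the mask greedily.

The bounds leave a polylogarithmic gap in the risk and a polynomial gap in the number of passes, so they do not exclude a polynomial speedup from backpropagation. They are worst-case results, and they do not impose the growth condition used in \cite{liu}. For a particular pretrained model, its weights or its curvature may point to a good mask. Identifying the weakest useful structure of this kind, and the corresponding tradeoff for low-rank updates, remain open.

\appendix
\subsection{Complete Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma \ref{lem:zo}]
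Work in $\mathbb R^M$, and let $F_\beta(\theta)=\E F(\theta+\beta\zeta)$ with $\zeta$ uniform on $[-1,1]^M$. This function is convex and differentiable, and $F\le F_\beta\le F+m\beta$. Differentiating the average over $\zeta_j$ gives $\E[g_t\mid\text{past}]=\nabla F_\beta(\theta_t)$.

Let $Z_t=\sum_ve^{-\eta\ip Gv}$ at the start of step $t$, so that $Z_1=2m$. Take expectations over the Gaussian noise of that step. Jensen's inequality and then Hoeffding's lemma, with $\|g_t\|_\infty\le1$, give
\[
\E\log\frac{Z_{t+1}}{Z_t}\le\frac{\eta^2\sigma^2}2+\log\sum_vp_t(v)e^{-\eta\ip{g_t}v}\le\frac{\eta^2(1+\sigma^2)}2-\eta\ip{g_t}{\theta_t}.
\]
For any fixed $u\in\B_M$, the final $G$ satisfies $\log Z_{T+1}\ge-\eta\ip Gu$. The noise has mean zero, so
\[
\frac1T\sum_t\E\ip{g_t}{\theta_t-u}\le\frac{\log(2m)}{\eta T}+\frac{\eta(1+\sigma^2)}2\le\frac{1+\sigma}n.
\]
By convexity, the left side is at least $\E F_\beta(\hat\theta)-F_\beta(u)\ge\E F(\hat\theta)-F(u)-1/n$.
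\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
The algorithm makes $RK(2mT+1)+2mT+1$ passes. Since $\chi_m\le2^d$ and $\epsilon\ge1/n$, we have $K=O(d+\log n)$, which gives the stated count.

Four events each have probability at most $1/n$: no mask contains the optimal support, the scores are inaccurate, and each of the two uniform replacements. Since $F$ varies by at most $2$ on $\B$, these events and the rounding cost $O(1/n)$ in total. Otherwise $\min_lv_l\le F_k^*-F(0)+4/n$. As $v_l^*\le v_l$, Lemma \ref{lem:dp}(c) and Lemma \ref{lem:zo} bound the excess risk by
\[
\frac{48\log R}{n\epsilon}+\frac{\sigma+C}n.
\]
Here $\log R\le\log\chi_m+C\log(2n)$. Also $\log(1/\delta_1)\le\min\{\Lambda,Cm\log(2nd)\}$, so $\sigma\le C\Phi(m)\log(2nd)/\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fw}]
The scores have sensitivity $2/n$, so each stage is $(\epsilon/(3\Phi(T)),0)$-DP. If $T\le\Lambda$, basic composition proves privacy. Otherwise the method is $\epsilon^2/(18\Lambda)$-zCDP, and Lemma \ref{lem:dp}(b) applies.

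We have $\|g-\nabla F(\theta_t)\|_\infty\le1/n$. By Lemma \ref{lem:dp}(c), $v_t$ minimizes $\ip{\nabla F(\theta_t)}\cdot$ over $\B$ up to expected error $z=2/n+12\Phi(T)\log(2d)/(n\epsilon)$. Put $D_t=\E F(\theta_t)-\min_\B F-z$. Smoothness and convexity give $D_{t+1}\le(1-\eta_t)D_t+2H\eta_t^2$. Since $\eta_0=1$, induction gives $D_t\le8H/(t+2)$ for $t\ge1$.
\end{proof}

\subsection{Complete Proofs of the Lower Bounds}
Degenerate parameter values are handled by the elementary bound
\begin{equation}\label{eq:triv}
\cR(\infty)\ge1/(8n\epsilon).
\end{equation}
To prove it, let $\mathcal D_\pm$ have $g=\lfloor1/\epsilon\rfloor$ losses equal to $\pm\ip{e_1}\theta$ and all others zero. Both have $1$-sparse minimizers. Let $p_+$ be the probability of $\ip{e_1}{\hat\theta}\ge0$ on $\mathcal D_+$, and $p_-$ the probability of $\ip{e_1}{\hat\theta}<0$ on $\mathcal D_-$. Group privacy gives $1-p_-\le e(p_++g\delta)$, so $\max\{p_+,p_-\}\ge1/4$. Either event costs at least $g/n\ge1/(2n\epsilon)$.

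\begin{proof}[Proof of Lemma \ref{lem:fp}]
\emph{Construction.} Set
\[
\lambda=\min\{m_0,\Lambda/2\},\qquad g=\lfloor\min\{\lambda/\epsilon,\ n/3\}\rfloor,\qquad b=\lfloor\min\{\sqrt{m_0/\lambda},\ n/(3g)\}\rfloor.
\]
All three are at least $1$. Let $N=3b$ and $t=bg/n$. Then $Ng\le n$, $g\epsilon\le\lambda$ and $b^2\lambda\le m_0$. Moreover $bg\ge\frac14\min\{\sqrt{m_0\lambda}/\epsilon,\ n/3\}$ and $\sqrt{m_0\lambda}\ge\Phi(m_0)/2$, which gives the bound on $t$.

Draw $X\in\{\pm1\}^{N\times d}$ with independent columns. Each column has $s$ entries equal to $+1$, in uniformly random positions, where $s\in\{b,\dots,2b\}$ has law
\[
\nu(s)=\frac1{3(b+1)}+\frac13\mathbf 1\{s\in\{b,2b\}\}.
\]
The column sum is $b\,\mu(s)$, where $\mu(s)=(2s-3b)/b$. Let $x_1,\dots,x_n$ consist of $g$ copies of each row, followed by zero vectors. Their average is $t\mu$ with $\mu_j=\mu(s_j)$, and (a) holds.

\emph{Scores.} Let $\varphi_s=\sum_{s'\ge s}\nu(s')\mu(s')$. The law of $\mu(s)$ is symmetric, so $\varphi_b=\varphi_{2b+1}=0$ and $|\varphi_s|\le1/2$. In a column $j$ with $s$ positive entries, define
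\[
z_{ij}=\frac{\varphi_s}{s\,\nu(s)}\ \text{ if }X_{ij}=1,\qquad z_{ij}=-\frac{\varphi_{s+1}}{(N-s)\,\nu(s)}\ \text{ if }X_{ij}=-1.
\]
These scores have three properties.
\begin{enumerate}
\item $\sum_iz_{ij}=(\varphi_s-\varphi_{s+1})/\nu(s)=\mu_j$.
\item $|z_{ij}|\le3/2$. The first expression vanishes unless $s\ge b+1$, and the second vanishes unless $N-s\ge b+1$.
\item $z_{ij}$ has mean zero given the rest of its column. Suppose the rest has $s$ positive entries, with $b\le s<2b$. The two completions have probabilities $\nu(s+1)/\binom N{s+1}$ and $\nu(s)/\binom Ns$. Their contributions cancel, because $(s+1)\binom N{s+1}=(N-s)\binom Ns$. If $s=b-1$ or $s=2b$, only one completion is possible, and its score is zero.
\end{enumerate}

\emph{Privacy.} Let $y$ be $\hat\theta$ with its $m$ largest entries in absolute value set to zero, breaking ties by index. Then $\|y\|_1\le1$ and $\|y\|_\infty\le1/m$, so $\|y\|_2^2\le1/m$. By property 1,
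\[
\ip\mu{\hat\theta}\le\|\hat\theta\|_{(m)}+\sum_{i=1}^N\ip{z_i}y.
\]
Fix $i$, and define $y'$ in the same way from a run in which the $g$ copies of row $i$ are replaced by zero. Given the other rows and $y'$, the entries of $z_i$ are independent and centered. Hoeffding's inequality gives $\Pr[\ip{z_i}{y'}>w]\le e^{-2mw^2/9}$. Apply Lemma \ref{lem:dp}(a) for each fixed $X$ and average, using $e^\lambda\delta\le\sqrt\delta$:
\[
\Pr[\ip{z_i}y>w]\le\min\{1,e^{\lambda-2mw^2/9}\}+g\sqrt\delta.
\]
We have $\ip{z_i}y\le3/2$ and $\int_0^\infty\min\{1,e^{\lambda-u^2}\}\,du\le\frac32\sqrt\lambda$. Integrating over $w\in[0,3/2]$ therefore gives $\E\ip{z_i}y\le4\sqrt{\lambda/m}+\frac32g\sqrt\delta$. Finally, $n\sqrt\delta\le\tau/200$ by Assumption \ref{as3}, so
\[
\sum_{i=1}^N\E\ip{z_i}y\le12\sqrt{m_0/m}+\tfrac32n\sqrt\delta\le\tau/8.\qedhere
\]
\end{proof}

Both lower bounds use a smoothed distance function. For a polytope $S\subseteq\B$ and $\gamma>0$, let $h_S(\xi)=\max_{s\in S}\ip\xi s$ and
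\[
P_S(\theta)=\max_{\|\xi\|_\infty\le1}\big\{\ip\xi\theta-h_S(\xi)-\gamma\|\xi\|_2^2\big\}.
\]

\begin{lemma}\label{lem:pen}
\begin{enumerate}
\item[(a)] $P_S$ is convex, $1$-Lipschitz in $\ell_1$ and $\frac1{2\gamma}$-smooth. Its gradient is the unique maximizer $\xi$, and $0\le P_S(\theta)\le\min_{s\in S}\|\theta-s\|_1$.
\item[(b)] For every $A\subseteq[d]$, we have $P_S(\theta)\ge\|\theta_A\|_1-\max_{s\in S}\|s_A\|_1-\gamma|A|$.
\item[(c)] Let $S'=\mathrm{conv}(S\cup\{u\})$ with $u\in\B$, and let $\xi=\nabla P_S(\theta)$. If $\ip\xi u\le h_S(\xi)$, then $P_{S'}$ and $P_S$ have the same value and gradient at $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
$P_S$ is the conjugate of a $2\gamma$-strongly convex function with domain $[-1,1]^d$. Its gradient is therefore the maximizer and is $\frac1{2\gamma}$-Lipschitz in $\ell_2$, hence also from $\ell_1$ to $\ell_\infty$. The two bounds in (a) follow from $\xi=0$ and from $h_S(\xi)\ge\ip\xi s$. For (b), take $\xi=\mathrm{sign}(\theta_A)$. For (c), the objective defining $P_{S'}(\theta)$ is everywhere at most the one defining $P_S(\theta)$, and they agree at the maximizer of the latter.
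\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:query}]
If $n<3$ or $m_0<1$, then $\tau^3\Psi(m)\le C/(n\epsilon)$ and \eqref{eq:triv} suffices. Otherwise take $t$, $x_i$ and $\mu$ from Lemma \ref{lem:fp}. Set $\gamma=\tau/(8m)$ and $a=\min\{t,4\gamma H\}$, so that $a\ge c\tau^2\Psi(m)$.

\emph{Step 1: a body of diffuse vectors.} Let $U=\frac1k\sum_{l=1}^ke_{j_l}$, where the $j_l$ are independent and uniform in $[d]$. Put
\[
q=\tau^{-1}2^k(m/d)^{(1-2\tau)k},\qquad S=\mathrm{conv}\{\E[U\mid O]:\ \Pr[O]\ge q\},
\]
where $O$ ranges over events determined by $(j_1,\dots,j_k)$. Condition \eqref{eq:hyp} says that $(Q+1)4^kq\le\tau/32$. In particular $q<1$, so $S$ is a nonempty polytope in $\B$. It does not depend on the data.

For every $\xi$,
\begin{equation}\label{eq:hide}
\Pr[\ip\xi U>h_S(\xi)]<q.
\end{equation}
Otherwise the conditional mean of $U$ on this event would be a point $s\in S$ with $\ip\xi s>h_S(\xi)$.

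Now let $|A|=m$. If $\|U_A\|_1>1-2\tau$, then more than $(1-2\tau)k$ of the indices fall in $A$. By a union bound over subsets of $[k]$, this has probability at most $\tau q$. Hence $\E[\|U_A\|_1\mid O]\le1-2\tau+\tau$ whenever $\Pr[O]\ge q$, and so
\begin{equation}\label{eq:spread}
\|s\|_{(m)}\le1-\tau\quad\text{for all }s\in S.
\end{equation}

\emph{Step 2: private algorithms fail on $S$.} For a polytope $V\subseteq\B$, let $\mathcal D_V$ consist of the losses
\[
f_i(\theta)=\frac a2\Big(P_V(\theta)-\frac1t\ip{x_i}\theta\Big).
\]
By the choice of $a$, it satisfies Assumptions \ref{as1} and \ref{as2}. Its average loss is $\frac a2(G_V-1)$, where
\[
G_V(\theta)=P_V(\theta)+1-\ip\mu\theta\in[0,4]\quad\text{for }\theta\in\B.
\]
Fix a private algorithm with at most $Q$ passes, and let $\hat\theta$ be its output on $\mathcal D_S$. This is a private function of $(x_1,\dots,x_n)$. By Lemma \ref{lem:pen}(b) and \eqref{eq:spread}, $P_S(\hat\theta)\ge\|\hat\theta\|_{(m)}-1+7\tau/8$. Lemma \ref{lem:fp}(b) then gives
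\begin{equation}\label{eq:fail}
\E G_S(\hat\theta)\ge3\tau/4.
\end{equation}

\emph{Step 3: planting a sparse minimizer.} Let $I=\{j:\mu_j=1\}$. Since $d\ge(200/\tau)^2$, Chebyshev's inequality gives $\Pr[|I|<d/4]\le36/d\le\tau/32$. When $|I|\ge d/4$, draw $u$ from the law of $U$ conditioned on all $j_l\in I$. This conditioning event has probability at least $4^{-k}$.

Let $S'=\mathrm{conv}(S\cup\{u\})$. Then $P_{S'}(u)=0$ and $\ip\mu u=1$, so $G_{S'}(u)=0$. Thus $u$ is a $k$-sparse minimizer over $\B$, and every $\theta\in\B$ has excess risk $\frac a2G_{S'}(\theta)\ge0$ on $\mathcal D_{S'}$.

\emph{Step 4: the algorithm does not notice.} Fix the $x_i$, with $|I|\ge d/4$, and fix the coins of the algorithm. The queries and the output of the run on $\mathcal D_S$ are at most $Q+1$ points that do not depend on $u$. By \eqref{eq:hide}, the hypothesis of Lemma \ref{lem:pen}(c) holds at all of them, except with probability $(Q+1)4^kq\le\tau/32$ over $u$.

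When it holds, induction on the queries shows that the run on $\mathcal D_{S'}$ receives the same answers. It returns the same $\hat\theta$, and $G_{S'}(\hat\theta)=G_S(\hat\theta)$. The two exceptional events have total probability at most $\tau/16$. By \eqref{eq:fail} and $G_S\le4$, some planted dataset has excess risk at least
\[
\frac a2\Big(\frac{3\tau}4-4\cdot\frac\tau{16}\Big)=\frac{a\tau}4\ge c\tau^3\Psi(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
If one of $n,m,k$ is below an absolute constant, \eqref{eq:triv} suffices. Otherwise, decrease $m$ by a constant factor so that $9m\le2^{-32}d$, and then replace $k$ by $8\lfloor\min\{k,m\}/8\rfloor$. Decreasing $k$ cannot increase the minimax risk. Since $\Psi(m)\le m/(n\epsilon)$, these changes cost only a constant factor in the claimed bound. So we may assume $8\mid k$, $8\le k\le m$, $m\ge800^2$ and $n\ge3$.

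\emph{Step 1: candidate masks.} There are $2^k$ sets $\Gamma_v\subseteq[d]$, each of size at most $k$, such that any $\ell\le9m/k$ of them have a union of size at least $7k\ell/8$. To see this, form each set from $k$ independent uniform draws. Among the draws of $\ell$ given sets, each repeats an earlier one with conditional probability at most $9m/d\le2^{-32}$. So at least $k\ell/8$ repeats occur with probability at most $2^{k\ell}2^{-4k\ell}$. There are at most $2^{k\ell}$ choices of the sets, and $\sum_{\ell\ge1}4^{-k\ell}<1$.

For $|A|=m$, let $L(A)=\{v:|\Gamma_v\cap A|\ge k/4\}$, and let $\ell_0=\lfloor8m/k\rfloor+1\le9m/k$. Any $\ell_0$ members of $L(A)$ would have a union of size at most $m+3k\ell_0/4<7k\ell_0/8$. Hence $|L(A)|<\ell_0$. By Hall's theorem there are disjoint sets $O_v(A)\subseteq\Gamma_v$ of size $7k/8$, for $v\in L(A)$. Fix such a choice for each $A$.

\emph{Step 2: the dataset.} Take $t$, $x_i$ and $\mu$ from Lemma \ref{lem:fp} with $\tau=1/4$, and let $\gamma=1/(32m)$. Form $N=\min\{\lfloor n/g\rfloor,k/8\}$ disjoint groups of $g=\lfloor1/\epsilon\rfloor$ records. They make up a fraction $t'=Ng/n\ge\frac1{16}\min\{1,k/(n\epsilon)\}$ of the dataset.

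Group $l$ receives a set $J_l$ of candidates. It contains each $v$ with probability $1/16$, independently of everything else. Let $S_l$ be the convex hull of $0$ and all $s$ with $\|s\|_\infty\le1/k$ that are supported in a single $\Gamma_v$, $v\in J_l$. With $a=\min\{t,t',4\gamma H\}$, define
\[
f_i(\theta)=\frac a2\Big(\frac1{t'}\sum_l\mathbf 1\{i\in\text{group }l\}P_{S_l}(\theta)-\frac1t\ip{x_i}\theta\Big).
\]
Then $F=\frac a2\big(\frac1N\sum_lP_{S_l}-\ip\mu\cdot\big)$, and Assumptions \ref{as1} and \ref{as2} hold.

\emph{Step 3: the benchmark.} Some $v$ lies in every $J_l$, except with probability $\exp(-2^k16^{-N})\le e^{-16}$. Take the first such $v$, and let $u=\frac1k\sum_{j\in\Gamma_v}\mathrm{sign}(\mu_j)e_j$. If there is none, let $u=0$. All penalties vanish at $u$. Since $|\Gamma_v|\ge7k/8$ and $\E|\mu_j|\ge2/3$,
\[
\E F_k^*\le-\frac a2(1-e^{-16})\frac7{12}\le-0.58\cdot\frac a2.
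\]

\emph{Step 4: private outputs.} For $\theta\in\B$, let $A$ index its $m$ largest entries in absolute value, breaking ties by index. Define
\[
w(\theta,J)=\sum_{v\in L(A)\cap J}\|\theta_{O_v(A)}\|_1\in[0,1].
\]
Let $A'$ be $A$ with the sets $O_v(A)$, $v\in L(A)\cap J_l$, removed. Every $v\in J_l$ has $|\Gamma_v\cap A'|\le k/4$. This holds by definition if $v\notin L(A)$, and otherwise at most $k/8$ elements of $\Gamma_v$ remain. Lemma \ref{lem:pen}(b), applied to $A'$, gives
\[
P_{S_l}(\theta)\ge\|\theta\|_{(m)}-w(\theta,J_l)-\tfrac14-\tfrac1{32}.
\]

Let $\hat\theta$ be the output of a private algorithm, and let $\hat\theta'$ be its output when $J_l$ is replaced by the empty set. Then $\hat\theta'$ is independent of $J_l$, so $\E w(\hat\theta',J_l)\le1/16$. The replacement changes $g$ records, so Lemma \ref{lem:dp}(a) gives $\E w(\hat\theta,J_l)\le e/16+en\delta\le0.18$. Lemma \ref{lem:fp}(b), applied conditionally on the sets $J_l$, gives $\E\ip\mu{\hat\theta}\le\E\|\hat\theta\|_{(m)}+1/32$. Therefore
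\[
\E F(\hat\theta)\ge-\frac a2\Big(0.18+\frac14+\frac1{16}\Big)\ge-0.5\cdot\frac a2.
\]
The average excess risk is at least $0.04a\ge c\min\{\Psi(m),k/(n\epsilon)\}$.
\end{proof}

\subsection{Complete Proof of the Tradeoff}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=Q^{-1/k}$.

\emph{Upper bound.} We match the four terms of $\cE(Q)$ in order.
\begin{enumerate}
\item The output $0$ has excess risk at most $1$.
\item Apply Theorem \ref{thm:static} with $m=d$, for which $\chi_m=1$.
\item Apply it with $m=\min\{d,\max\{k,\lceil erd\rceil\}\}$. Then $\chi_m\le Q$, $\log\chi_m\le k\log(ed)$ and $\Phi(m)\le k+2e\Phi(rd)$.
\item Apply Lemma \ref{lem:fw}. Only $T\le n^2$ matters, since $\Phi(T)\ge\sqrt T$.
\end{enumerate}

\emph{Lower bound.} Write $E(x)=\min\{1,\Phi(x)/(n\epsilon),W\}$. We claim that for every integer $m_*\ge1$,
\begin{equation}\label{eq:max}
\max_{m\in[m_*]}\Psi(m)\ge E(m_*)/4.
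\end{equation}
If $H/m_*\ge\Phi(m_*)/(n\epsilon)$, take $m=m_*$. Otherwise let $T\le m_*$ be the least integer with $H/T<\Phi(T)/(n\epsilon)$. Then $T\ge2$, because $H\ge1\ge1/(n\epsilon)$. By minimality, $\Psi(T-1)=\min\{1,\Phi(T-1)/(n\epsilon)\}$. Also $W\le2\Phi(T)/(n\epsilon)\le4\Phi(T-1)/(n\epsilon)$, which proves \eqref{eq:max}.

Take $\tau=1/(4\log(ed))$ and $m_*=\lfloor rd\tau^2/1024\rfloor$. For $m\in[m_*]$ we have $(d/m)^{2\tau}\le2$. So the left side of \eqref{eq:hyp} is at most
\[
2Q(16m/d)^k\le2(\tau^2/64)^k\le\tau^2/32.
\]
If $m_*\ge1$, Theorem \ref{thm:query} and \eqref{eq:max} give $\cR(Q)\ge c\tau^3E(m_*)\ge c\tau^5E(rd)$. If $m_*=0$, then $\Phi(rd)\le1024/\tau^2$, and the same conclusion follows from \eqref{eq:triv}. Theorem \ref{thm:stat} and \eqref{eq:max} give $\cR(Q)\ge c\min\{E(d),k/(n\epsilon)\}$.

If $\Phi(rd)\ge k$, then $\cE(Q)\le2E(rd)$. Otherwise $\cE(Q)\le2\min\{E(d),k/(n\epsilon)\}$. In both cases the lower bound follows.

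Finally, $k\ge\log(2nd)$ implies $Q_0^{1/k}\le e^C$, and hence $\cE(Q/Q_0)\le e^C\cE(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\delta=n^{-3}$, which satisfies Assumption \ref{as3} for large $d$. For a small constant $z\ne0$ and $Q=d^{(1-2\omega+z)k}$, we have $\cE(Q)=\min\{1,\alpha d^{-z/2+o(1)}\}$. For large $d$, Theorem \ref{thm:main} gives $\cR(Q)>\alpha$ if $z<0$, and $\cR(Q_0Q)<\alpha$ if $z>0$. Since $Q_0=d^{O(1)}=d^{o(k)}$, the first claim follows. For $\delta=0$, argue in the same way with $Q=d^{(1-\omega+z)k}$, for which $\cE(Q)=\min\{1,\alpha d^{-z+o(1)}\}$.
\end{proof}

\end{document}
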